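# Short Convergence Proofs for the Identification of Switched Autoregressive Systems from Large Noisy Data Sets

Claude

*Autonomous unpublished manuscript*

**Summary.** This paper gives short proofs of the convergence theorems of Hojjatinia, Lagoa and Dabbene, which state that the moment matrix used to identify a switched system is recovered almost surely from noisy data. Both measurement noise and process noise are covered. In each case the proof adds up the increments of the squared estimation error, and no law of large numbers is quoted. For measurement noise, one use of the Cauchy–Schwarz inequality shows that these increments are absolutely summable. For process noise, the errors are martingale differences, so no covariance of the output has to be estimated. The results are obtained at full strength. The covariance condition, a logarithmic factor and the normality of the noise turn out to be unnecessary.

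## 1 Introduction

Switched linear models describe processes that move between several regimes. They are hard to identify because the data do not reveal which regime produced each sample. The algebraic approach of Vidal, Soatto, Ma and Sastry [1] and of Ma and Vidal [2] avoids this assignment problem. In the absence of noise, all subsystems can be read from a null vector of one matrix of monomials in the data.

Hojjatinia, Lagoa and Dabbene extended this approach to large noisy data sets, first for switched autoregressive (SAR) systems with measurement noise [3], and then for switched autoregressive exogenous (SARX) systems with process noise [4]. They correct each monomial using the moments of the noise, and average over time. Corrections of the same kind appear in adjusted least squares [5]. The main result of [4] is that the error of the corrected average tends to zero almost surely. It is stated in three parts, whose numbering in the arXiv version we keep.

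In this paper we reprove all three parts. The table compares our proofs with those of [3, 4], which are the only earlier ones known to us.

| Result | Proof in [4] | Proof here |
|---|---|---|
| Theorem 1 (SAR) | Splitting into independent subsequences, then Kolmogorov's strong law | One Cauchy–Schwarz estimate and Fatou's lemma |
| Theorem 2 (SARX) | The strong law for dependent variables of Hu, Rosalsky and Volodin [6] | One telescoping sum, stopped at an exit time |
| Corollary 1 (stable SARX) | Analysis of the pairings in Isserlis' formula, then [6] | Minkowski's and Hölder's inequalities, then Theorem 2 |

The main saving comes from a change of centering. For process noise, [4] compares each output monomial with its mean, which requires control of the correlations between different times. We compare it with its conditional mean given the past. For the corrected monomials this conditional mean is exactly the quantity to be estimated, so the errors are uncorrelated whatever the dynamics.

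The general probabilistic facts involved are classical, and we claim no novelty for them. The strong law behind Theorem 1 is of the type proved by Rajchman [7] and Lyons [8]; Abdesselam [9] gives an elementary proof with dyadic blocks. Our argument needs neither blocks nor subsequences. It controls a square by its total variation, as in the Sobolev–Gallagher inequality [10]. The stopping argument for Theorem 2 is that of Hájek and Rényi [11] and Chow [12], and martingale methods have long been used in identification [13]. Two side statements use truncation of the remote past, as in Ljung [14], and the dyadic decomposition of Rademacher and Menshov [15, 16]. All of these arguments are written out in full.

### 1.1 Paper Organization

Section 2 recalls the matrix to be estimated. Section 3 treats measurement noise and Section 4 treats process noise. Section 5 concludes. The convergence proofs are collected in the Appendix.

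### 1.2 Notation

We write $m_d$ for the $d$-th moment of the noise and $\|X\|_p=(E|X|^p)^{1/p}$. The letter $C$ denotes a finite constant that does not depend on the time indices and may change from line to line. By Hölder's inequality,
$$\|X_1\cdots X_d\|_2\le \|X_1\|_{4n}\cdots\|X_d\|_{4n}\qquad (d\le 2n). \tag{1}$$

## 2 The Noiseless Moment Matrix: A Review

Consider the system with $n$ subsystems
$$x_k=\sum_{j=1}^{n_a}a_{j\delta_k}x_{k-j}+\sum_{j=1}^{n_b}b_{j\delta_k}u_{k-j},\qquad \delta_k\in\{1,\dots,n\}. \tag{2}$$
The regressor $\mathbf r_k=[x_k,\dots,x_{k-n_a},u_{k-1},\dots,u_{k-n_b}]^\top$ is orthogonal to one of the $n$ vectors $\mathbf t_i=[-1,a_{1i},\dots,a_{n_ai},b_{1i},\dots,b_{n_bi}]^\top$. Therefore
$$0=\prod_{i=1}^n\mathbf t_i^\top\mathbf r_k=\mathbf c_n^\top\nu_n(\mathbf r_k),$$
where the Veronese map $\nu_n$ lists the monomials of degree $n$, and $\mathbf c_n$ lists the coefficients of the product. Thus $\mathbf c_n$ is a null vector of
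$$\mathcal M_N=\frac1N\sum_{k=1}^N\mathbf M_k,\qquad \mathbf M_k=\nu_n(\mathbf r_k)\,\nu_n(\mathbf r_k)^\top. \tag{3}$$
Each entry of $\mathbf M_k$ has the form
$$w_k\prod_{j=0}^{n_a}x_{k-j}^{h_j},\qquad h_0+\dots+h_{n_a}\le 2n, \tag{4}$$
where $w_k$ is a monomial in the inputs.

## 3 Convergence for SAR Systems with Measurement Noise

Suppose that the output of (2) is observed as $y_k=x_k+\eta_k$.

**Assumption 1.**

- a. The sequences $x_k$ and $u_k$ are deterministic and bounded.
- b. The $\eta_k$ are independent and identically distributed, with $\|\eta_k\|_{4n}<\infty$.

Both items are assumed in [4]. We do not need a density for the noise, or any condition on how often each subsystem is visited.

### 3.1 The Estimator and a Preliminary Result

The correction of [3, 4] replaces the $h$-th power by the polynomial $H_h$ of degree $h$ defined by
$$H_0=1,\qquad H_h(y)=y^h-\sum_{d=1}^h\binom hd m_d\,H_{h-d}(y)\quad(1\le h\le 2n). \tag{5}$$
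These are the Appell polynomials of the noise.

**Lemma 1.** *For every real $x$ and $0\le h\le 2n$, we have $E[H_h(x+\eta_k)]=x^h$.*

**Proof:** The case $h=0$ is clear. By the binomial theorem and induction on $h$,
$$E[H_h(x+\eta_k)]=\sum_{d=0}^h\binom hd m_dx^{h-d}-\sum_{d=1}^h\binom hd m_dx^{h-d}=x^h.\qquad\square$$

Let $\widehat{\mathbf M}_k$ be the matrix obtained by replacing each entry (4) of $\mathbf M_k$ with
$$w_k\prod_{j=0}^{n_a}H_{h_j}(y_{k-j}). \tag{6}$$
This is the matrix written $M[\mathrm{mon}_n(\cdot)]$ in [4].

**Example 1.** For symmetric noise, $H_1=y$, $H_2=y^2-m_2$ and $H_3=y^3-3m_2y$. When $n=2$, the entry $x_k^3x_{k-1}$ is estimated by $(y_k^3-3m_2y_k)\,y_{k-1}$.

### 3.2 SAR Convergence Result

**Theorem 1.** *Let Assumption 1 hold and put $\widehat{\mathcal M}_N=\frac1N\sum_{k=1}^N\widehat{\mathbf M}_k$. Then, as $N\to\infty$,*
$$\widehat{\mathcal M}_N-\mathcal M_N\longrightarrow0\quad\text{a.s.}$$

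**Proof:** Given in Appendix 6.1.

## 4 Convergence for SARX Systems with Process Noise

Consider now the model
$$y_k=s_k+\epsilon_k,\qquad s_k=\sum_{j=1}^{n_a}a_{j\delta_k}y_{k-j}+\sum_{j=1}^{n_b}b_{j\delta_k}u_{k-j}\qquad(k\ge1). \tag{7}$$
Let $\mathcal F_k$ be the $\sigma$-field generated by the initial outputs $y_{1-n_a},\dots,y_0$, the noise values $\epsilon_1,\dots,\epsilon_k$, and the modes $\delta_1,\dots,\delta_{k+1}$.

**Assumption 2.**

- a. The input is deterministic and bounded, and the initial outputs have finite moments of order $4n$.
- b. The $\epsilon_k$ are identically distributed, with $\|\epsilon_k\|_{4n}<\infty$.
- c. Each $\epsilon_k$ is independent of $\mathcal F_{k-1}$.

For a fixed switching sequence and fixed initial outputs, item c says only that the noise values are independent. It also allows random switching, including switching driven by past outputs, provided that the noise is not anticipated. This causality is implicit in [4], whose Lemma 3 factors the moments of $\epsilon_k$ out of expectations. Section 4.2 shows that it cannot be omitted.

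Define $\mathbf M_k^{\rm proc}$ and $\mathcal M_N^{\rm proc}$ by (3), using the regressor
$$\mathbf r_k=[y_k-\epsilon_k,\,y_{k-1},\dots,y_{k-n_a},\,u_{k-1},\dots,u_{k-n_b}]^\top .$$
Each entry of $\mathbf M_k^{\rm proc}$ has the form $w_ks_k^he_k$, where $e_k$ is a monomial of degree at most $2n-h$ in $y_{k-1},\dots,y_{k-n_a}$. Replacing it with $w_kH_h(y_k)e_k$, where $H_h$ is built from the moments of $\epsilon_k$, gives a matrix $\widehat{\mathbf M}_k^{\rm proc}$. This is the matrix $M_{proc}[\mathrm{mon}_n(\cdot)]$ of [4].

**Lemma 2.** *Under Assumption 2, the entries of $\widehat{\mathbf M}_k^{\rm proc}$ are square integrable, and*
$$E[\widehat{\mathbf M}_k^{\rm proc}\mid\mathcal F_{k-1}]=\mathbf M_k^{\rm proc}.$$

**Proof:** There are finitely many subsystems, so induction in (7) gives $\|y_k\|_{4n}<\infty$. Square integrability follows from (1). The variables $s_k$ and $e_k$ are $\mathcal F_{k-1}$-measurable, while $\epsilon_k$ is independent of $\mathcal F_{k-1}$. Lemma 1 therefore gives $E[H_h(s_k+\epsilon_k)e_k\mid\mathcal F_{k-1}]=s_k^he_k$. $\square$

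### 4.1 SARX Convergence Results

By an *output monomial* we mean a sequence $z_k=y_k^{h_0}\cdots y_{k-n_a}^{h_{n_a}}$ with fixed exponents of sum at most $2n$. Theorem 2 of [4] assumes that every output monomial satisfies the two conditions
$$\sum_{k\ge1}\frac{\operatorname{Var}(z_k)\log^2k}{k^2}<\infty, \tag{8}$$
$$\sum_{l\ge1}\frac{\rho_l}{l^q}<\infty\ \text{ for some }0\le q<1,\qquad\text{where }\rho_l=\sup_{k\ge1}|\operatorname{Cov}(z_k,z_{k+l})|. \tag{9}$$
We need only a weaker form of the first.

**Theorem 2.** *Let Assumption 2 hold and put $\widehat{\mathcal M}_N^{\rm proc}=\frac1N\sum_{k=1}^N\widehat{\mathbf M}_k^{\rm proc}$. Suppose that every output monomial satisfies*
$$\sum_{k\ge1}\frac{\operatorname{Var}(z_k)}{k^2}<\infty. \tag{10}$$
*Then, as $N\to\infty$,*
$$\widehat{\mathcal M}_N^{\rm proc}-\mathcal M_N^{\rm proc}\longrightarrow0\quad\text{a.s.} \tag{11}$$

**Proof:** Given in Appendix 6.2.

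The principal application is to stable systems. Let $A_i$ be the companion matrix of the autoregressive part of subsystem $i$. The system is *uniformly exponentially stable* if, for some $K<\infty$ and $0<\lambda<1$,
$$\|A_{\delta_k}\cdots A_{\delta_{j+1}}\|\le K\lambda^{k-j}\qquad(k\ge j\ge0). \tag{12}$$

**Corollary 1.** *Let Assumption 2 and (12) hold, with a fixed switching sequence and fixed initial outputs. Then (11) holds, and every output monomial satisfies (8) and (9).*

*Suppose instead that the switching sequence and initial outputs are random and jointly independent of the noise, and that (12) holds for almost every realization. Then (11) still holds, and (8) and (9) hold conditionally on the realization.*

**Proof:** Given in Appendix 6.3.

Corollary 1 of [4] is the case of zero mean normal noise. Its proof there treats the switching sequence as fixed.

### 4.2 Comments on the Statements

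Nothing in this subsection is used in the proofs of the results above. It serves only to make the comparison with [4] exact.

**On the switching.** Take $u_k\equiv1$, standard normal noise, and the two subsystems $y_k=\pm u_{k-1}+\epsilon_k$.

First let the sign be that of $\epsilon_k$, which violates Assumption 2.c. The outputs are independent and identically distributed, so (8) and (9) hold. However, the entry $s_k^2u_{k-1}^2=1$ is estimated by $y_k^2-1$, whose mean is $1+2E|\epsilon_k|$. Hence (11) fails, and a causality assumption is necessary.

Next let the sign be $(-1)^k\xi$, where $\xi$ is a fair random sign independent of the noise. Then $|\operatorname{Cov}(y_k,y_{k+l})|=1$ for all $l\ge1$. For random switching, therefore, (9) can be asserted only conditionally.

**On the centering.** The matrix $\mathcal M_N^{\rm proc}$ is random, both here and as defined in [4]. Lemma 4 and the proofs of [4] identify it with its expectation. The statement that results from this second reading is also true, and has a short direct proof.

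**Proposition 1.** *If Assumption 2 holds and every output monomial satisfies (8) and (9), then $\widehat{\mathcal M}_N^{\rm proc}-E[\mathcal M_N^{\rm proc}]\to0$ a.s.*

**Proof:** Given in Appendix 6.4.

## 5 Concluding Remarks

The convergence results of [4] follow from the identity $E[H_h(x+\eta)]=x^h$ and the one-step recursion for a running average. With process noise, the identity holds conditionally on the past, and stability is needed only to bound the moments of the output. This explains why neither normality nor decay of correlations is required for (11). As in [4], the theorems concern the moment matrix formed with the true noise moments. Recovering the subsystems from it requires, in addition, sufficiently exciting data.

## References

1. R. Vidal, S. Soatto, Y. Ma, S. Sastry. An algebraic geometric approach to the identification of a class of linear hybrid systems. *Proc. 42nd IEEE Conf. Decision and Control* (2003), 167–172.
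2. Y. Ma, R. Vidal. Identification of deterministic switched ARX systems via identification of algebraic varieties. *Hybrid Systems: Computation and Control*, Springer (2005), 449–465.
3. S. Hojjatinia, C. M. Lagoa, F. Dabbene. Identification of switched autoregressive systems from large noisy data sets. arXiv:1804.07411.
4. S. Hojjatinia, C. M. Lagoa, F. Dabbene. Identification of switched autoregressive and switched autoregressive exogenous systems from large noisy data sets. arXiv:1908.11713. Journal version: *Int. J. Robust Nonlinear Control* 30 (2020), 5777–5801.
5. K. Usevich, I. Markovsky. Adjusted least squares fitting of algebraic hypersurfaces. arXiv:1412.2291.
6. T.-C. Hu, A. Rosalsky, A. Volodin. On convergence properties of sums of dependent random variables under second moment and covariance restrictions. *Statist. Probab. Lett.* 78 (2008), 1999–2005.
7. A. Rajchman. Zaostrzone prawo wielkich liczb. *Mathesis Polska* 6 (1932), 145–161.
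8. R. Lyons. Strong laws of large numbers for weakly correlated random variables. *Michigan Math. J.* 35 (1988), 353–359.
9. A. Abdesselam. The weakly dependent strong law of large numbers revisited. arXiv:1801.09265.
10. P. X. Gallagher. The large sieve. *Mathematika* 14 (1967), 14–20.
11. J. Hájek, A. Rényi. Generalization of an inequality of Kolmogorov. *Acta Math. Acad. Sci. Hungar.* 6 (1955), 281–283.
12. Y. S. Chow. A martingale inequality and the law of large numbers. *Proc. Amer. Math. Soc.* 11 (1960), 107–111.
13. T. L. Lai, C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10 (1982), 154–166.
14. L. Ljung. Convergence analysis of parametric identification methods. *IEEE Trans. Automat. Control* 23 (1978), 770–783.
15. H. Rademacher. Einige Sätze über Reihen von allgemeinen Orthogonalfunktionen. *Math. Ann.* 87 (1922), 112–138.
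16. D. Menchoff. Sur les séries de fonctions orthogonales. *Fund. Math.* 4 (1923), 82–105.

## 6 Appendix

We argue one entry at a time. Let $D_k$ be a fixed entry of $\widehat{\mathbf M}_k-\mathbf M_k$ for Theorem 1, and of $\widehat{\mathbf M}_k^{\rm proc}-\mathbf M_k^{\rm proc}$ for Theorem 2. We must show that $T_N=\frac1N\sum_{k=1}^ND_k$ tends to zero almost surely. For $N\ge2$,
$$T_N=T_{N-1}+\frac{D_N-T_{N-1}}{N}. \tag{13}$$

### 6.1 Proof of Theorem 1

The factors in (6) are independent, so Lemma 1 gives $E[D_k]=0$. Moreover, $D_k$ is a polynomial of degree at most $2n$ in $\eta_{k-n_a},\dots,\eta_k$, with coefficients bounded uniformly in $k$. Hence $\|D_k\|_2\le C$ by (1), and $E[D_kD_l]=0$ for $|k-l|>n_a$. Expanding the square gives $E[T_N^2]\le C/N$.

By the Cauchy–Schwarz inequality and (13),
$$E\,|T_N^2-T_{N-1}^2|\le\frac{\|D_N-T_{N-1}\|_2}{N}\,\|T_N+T_{N-1}\|_2\le\frac{C}{N^{3/2}}.$$
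The sum $\sum_N|T_N^2-T_{N-1}^2|$ thus has finite expectation, so $T_N^2$ converges almost surely. By Fatou's lemma, $E[\lim T_N^2]\le\liminf E[T_N^2]=0$. The limit is therefore zero almost surely. $\square$

### 6.2 Proof of Theorem 2

Let $X_k$ be the chosen entry of $\widehat{\mathbf M}_k^{\rm proc}$. By Lemma 2, $D_k=X_k-E[X_k\mid\mathcal F_{k-1}]$. Thus $D_k$ is $\mathcal F_k$-measurable and
$$E[D_k\mid\mathcal F_{k-1}]=0,\qquad v_k:=E[D_k^2]\le\operatorname{Var}(X_k).$$
In particular, the $D_k$ are orthogonal. Since $X_k$ is a linear combination of the finitely many output monomials, with bounded deterministic coefficients, (10) gives $\sum_kv_k/k^2<\infty$.

Fix $\alpha>0$ and $L\ge1$. Let $\tau$ be the first $N\ge L$ with $|T_N|>\alpha$, and put $\tau=\infty$ if there is none. Squaring (13) gives
$$T_N^2-T_{N-1}^2\le\frac{2(N-1)}{N^2}\,T_{N-1}D_N+\frac{D_N^2}{N^2}.$$
Multiply by $\mathbf 1_{\{\tau\ge N\}}$, take expectations, and sum over $L<N\le J$. The left side telescopes. The cross terms vanish, because $\mathbf 1_{\{\tau\ge N\}}T_{N-1}$ is $\mathcal F_{N-1}$-measurable. We obtain
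$$\alpha^2P(\tau\le J)\le E[T_{\min(\tau,J)}^2]\le E[T_L^2]+\sum_{N>L}\frac{v_N}{N^2}=\sum_{k\ge1}\frac{v_k}{\max(k,L)^2}.$$
Letting $J\to\infty$ shows that the last sum bounds $\alpha^2P(\limsup|T_N|>\alpha)$. That sum tends to zero as $L\to\infty$, by dominated convergence. Since $\alpha>0$ was arbitrary, $T_N\to0$ almost surely. $\square$

### 6.3 Proof of Corollary 1

The second assertion follows from the first by conditioning on the switching sequence and the initial outputs. We therefore take these to be fixed.

**Convergence.** Iterating (7) gives
$$y_t=R_t+\sum_{j=1}^tg(t,j)\,\epsilon_j,$$
where $g(t,j)$ is the upper left entry of $A_{\delta_t}\cdots A_{\delta_{j+1}}$, and $R_t$ is the deterministic response to the input and the initial outputs. By (12), $|g(t,j)|\le K\lambda^{t-j}$ and $R_t$ is bounded. Minkowski's inequality gives $\|y_t\|_{4n}\le C$, and then (1) gives $\|z_k\|_2\le C$. Hence (8) and (10) hold, and Theorem 2 yields (11).

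**The additional claim (9).** For $t>k\ge1$, remove the noise up to time $k$ by setting $y_t'=R_t+\sum_{j=k+1}^tg(t,j)\epsilon_j$. Minkowski's inequality gives
$$\|y_t'\|_{4n}\le C,\qquad\|y_t-y_t'\|_{4n}\le C\lambda^{t-k}.$$
For $l>n_a$, let $z'$ be the monomial $z_{k+l}$ evaluated at $y'$. Replacing one factor at a time and using (1), we get $\|z_{k+l}-z'\|_2\le C\lambda^l$. Since $z'$ is independent of $z_k$,
$$|\operatorname{Cov}(z_k,z_{k+l})|=|\operatorname{Cov}(z_k,z_{k+l}-z')|\le C\lambda^l.$$
For $l\le n_a$ we have $\rho_l\le C$, because $\|z_k\|_2\le C$. Thus (9) holds with $q=0$. $\square$

### 6.4 Proof of Proposition 1

By Lemma 2, $E[\mathcal M_N^{\rm proc}]=E[\widehat{\mathcal M}_N^{\rm proc}]$. Fix an output monomial $z_k$ and bounded deterministic weights $w_k$. For an interval $I$ of positive integers, put $S_I=\sum_{k\in I}w_k(z_k-E[z_k])$. By linearity, it suffices to show that $S_{[1,N]}/N\to0$ almost surely.

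Condition (9) gives $\sum_{l\le2^i}\rho_l\le C2^{iq}$. Expanding the square, we find that for $I\subset[1,2^i]$,
$$E[S_I^2]\le C\sum_{k\in I}\big(\operatorname{Var}(z_k)+2^{iq}\big).$$
For each $j=0,\dots,i$, partition $[1,2^i]$ into consecutive intervals of length $2^j$, and let $\mathcal I_i$ be the set of all these intervals. By binary expansion, $[1,N]$ is a disjoint union of at most $i+1$ members of $\mathcal I_i$ whenever $N\le2^i$. For $2^{i-1}<N\le2^i$, the Cauchy–Schwarz inequality therefore gives
$$\frac{S_{[1,N]}^2}{N^2}\le Q_i:=\frac{i+1}{4^{i-1}}\sum_{I\in\mathcal I_i}S_I^2.$$
Each $k\le2^i$ lies in exactly $i+1$ members of $\mathcal I_i$, so
$$\sum_{i\ge1}E[Q_i]\le C\sum_{k\ge1}\operatorname{Var}(z_k)\sum_{i:\,2^i\ge k}\frac{(i+1)^2}{4^i}+C\sum_{i\ge1}\frac{(i+1)^2}{2^{(1-q)i}}.$$
The inner sum is at most $C(1+\log k)^2/k^2$, so the first term is finite by (8). The second is finite because $q<1$. Hence $\sum_iQ_i<\infty$ almost surely, so $Q_i\to0$ and $S_{[1,N]}/N\to0$ almost surely. $\square$
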